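# On the Optimality of Random Expander Matrices for Sparse Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse binary matrices are popular in linear sketching because they are cheap to store and apply. Scarlett and Cevher determined how many noisy measurements are needed to recover the support of a $k$-sparse vector when each column contains $d=\rho n$ randomly placed ones. We ask whether the same number of ones can be placed better. We show that no binary matrix improves on the random construction, even in the leading constant, provided that $\rho\le 1/100$ and $k$ is below an explicit bound of order $\rho^{-3}/\log^2(1/\rho)$. This holds for all non-zero values and all noise levels, and extends well beyond the range $k=O(1/\rho)$ in which expanders exist. When the non-zero entries have equal magnitudes, we prove optimality for every $k$ and every $\rho\le 1/2$, together with a strong converse. Without either assumption, the possible gain is at most a factor $1+O(\rho)$. The proofs rest on new entropy inequalities of Shepp–Olkin type for weighted Bernoulli sums in noise.

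## 1 Introduction

A linear sketch of a sparse vector $\beta\in\mathbb R^p$ has the form
$$\mathbf Y=\mathbf X\beta+\mathbf Z,\tag{1}$$
where $\mathbf X$ is a known $n\times p$ matrix and $\mathbf Z$ is noise. For binary $\mathbf X$, the cost of storing and updating the sketch depends on the number of ones. The usual construction places $d$ ones at random in each column, which yields an expander for suitable parameters.

Scarlett and Cevher [1] found the sharp threshold for recovering the support of $\beta$ with this construction. It is close to the threshold for Gaussian matrices at high noise levels, but arbitrarily larger at low noise levels. Their converse concerns only the random ensemble, so it does not say whether the loss comes from the *number* of ones or from their *placement*. This suggests the following question.

*Among all binary matrices with a given density of ones, does the random expander need the fewest measurements?*

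A natural competitor mixes heavy and light rows. For non-linear observations, this can help by an unbounded factor. For instance, suppose that $k=2$ and that a row reports only whether it covers both non-zero entries. A row of density $\rho$ then carries $O(\rho^2\log\frac1\rho)$ nats, whereas packing the same ones into rows of density $\frac12$ gives $\Theta(\rho)$ nats per row on average. We show that in the linear model there is no gain at all over a wide range of parameters.

Earlier lower bounds do not settle the question. The converse of Jin, Kim and Rao [2] covers arbitrary matrices, but uses only their power and so gives the Gaussian threshold. The bounds for sparse matrices in [3] concern a particular random ensemble. Converse arguments from group testing [4, 5] apply to arbitrary binary matrices, but leave an optimization over row densities. Our main task is to solve that optimization.

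This requires control of the entropy of $\sum_i b_iX_i+Z$ as a function of the bias of the Bernoulli variables $X_i$. For equal weights and no noise, concavity is due to Shepp and Olkin [6] and Mateev [7]. Hillion [8] allowed an added Bernoulli sum, and Hillion and Johnson [9] proved joint concavity in all of the biases. For unequal weights and no noise, Neunhäuserer [10] conjectured concavity and verified the binomial and non-overlapping cases. We neither assume nor claim concavity on $[0,1]$ for general weights. Instead, we prove that the tangent at a small bias lies above the entire graph.

**Notation.** Logarithms are natural, $h$ is differential entropy, and $D$ is relative entropy. We write $B_u$ for a Bernoulli$(u)$ variable independent of everything else, and $\mathbf X_j$ for column $j$ of $\mathbf X$.

### 1.1 Problem Statement

We use the model of [1, Sec. 2.1]. Fix $k$, non-zero reals $b_1,\dots,b_k$, a noise variance $\sigma^2>0$, and $\rho\in(0,\frac12]$. Distinct locations $L_1,\dots,L_k$ are drawn uniformly from $\{1,\dots,p\}$. We set $\beta_{L_i}=b_i$, and all other entries are zero. The entries of $\mathbf Z$ are i.i.d. $N(0,\sigma^2)$.

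A decoder maps $(\mathbf X,\mathbf Y)$ to a set $\hat S$ of size $k$. Its error probability is $P_{\rm e}=\mathbb P[\hat S\ne\{L_1,\dots,L_k\}]$. All limits are taken as $p\to\infty$.

We say that $\mathbf X\in\{0,1\}^{n\times p}$ has *density at most $\rho$* if it contains at most $\rho np$ ones. In the *random expander ensemble*, the columns are independent and uniform among the binary vectors of weight $d=\rho n$.

### 1.2 The Threshold of the Random Ensemble

For a non-empty $T\subseteq\{1,\dots,k\}$, i.i.d. $X_i\sim\text{Bernoulli}(r)$, and an independent $Z\sim N(0,\sigma^2)$, define
$$F_T(r):=h\Big(\sum_{i\in T}b_iX_i+Z\Big)-h(Z),\qquad n^*:=\max_{T\neq\emptyset}\frac{|T|\log p}{F_T(\rho)}.\tag{2}$$
By [1, Thm. 1], for any $\eta>0$ the random expander ensemble achieves $P_{\rm e}\to0$ when $n\ge(1+\eta)n^*$, and has $P_{\rm e}\to1$ when $n\le(1-\eta)n^*$.

## 2 Main Results

Throughout, $\eta\in(0,1)$ is fixed, and the sequences of matrices and decoders are arbitrary. We state the results for deterministic matrices. The bounds on $P_{\rm e}$ extend to random matrices by conditioning.

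### 2.1 Arbitrary Non-zero Entries

**Theorem 1.** *Suppose that*
$$\rho\le\frac1{100}\quad\text{and}\quad k\le k_{\max}(\rho):=\max\Big\{\frac1{500\rho^2},\ \frac{1}{10^5\rho^3\log^2(1/\rho)}\Big\}.\tag{3}$$
*For any $b_1,\dots,b_k$ and $\sigma^2$, binary matrices of density at most $\rho$ satisfy the following.*

*(i) If $n\le(1-\eta)n^*$, then $\liminf P_{\rm e}\ge\eta$.*

*(ii) If $n\le(1+o(1))n^*$ and $P_{\rm e}\to0$, then the fractions $r_1,\dots,r_n$ of ones in the rows satisfy $\frac1n\sum_t|r_t-\rho|\to0$.*

*Proof.* See Section 4.4. □

Thus $n^*$ is the threshold for the whole class of matrices, and every optimal design has nearly equal row weights. The next result removes condition (3) at the cost of a small factor.

**Theorem 2.** *For any $k$, $b_1,\dots,b_k$, $\sigma^2$ and $\rho\le\frac12$, binary matrices of density at most $\rho$ have $\liminf P_{\rm e}\ge\eta$ whenever*
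$$n\le(1-\eta)\Big(1+\frac{9\rho}{8(1-\rho)}\Big)^{-1}n^*.\tag{4}$$

*Proof.* See Section 4.5. □

### 2.2 Non-zero Entries of Equal Magnitude

**Theorem 3.** *Suppose that $|b_1|=\dots=|b_k|$, with $k$, $\sigma^2$ and $\rho\le\frac12$ arbitrary. If $n\le(1-\eta)n^*$, then binary matrices of density at most $\rho$ have $\liminf P_{\rm e}\ge\eta$. If every column has exactly $\rho n$ ones, then $P_{\rm e}\to1$.*

*Proof.* See Section 4.6. □

## 3 Comparisons

**The expander regime.** In a $(k,d,\epsilon)$-expander, any $\ell\le k$ columns cover at least $(1-\epsilon)d\ell$ rows. This forces $k\rho\le1/(1-\epsilon)$. Hence, for $\rho\le10^{-3}$, condition (3) holds whenever an expander with $\epsilon\le\frac12$ exists.

The sufficient condition for expansion in [1, Lemma 1] requires $k\rho<e^{-H_2(\epsilon)/\epsilon}$, where $H_2$ is the binary entropy. For $\epsilon\le\frac13$ this gives $k\rho<\frac4{27}$, which implies (3) for every $k\ge15$.

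**The loss at low noise.** The numerical examples in [1] use $k=15$ and entries $\pm b_0$, so Theorem 3 covers all of them. The saturation observed there cannot be avoided by any binary matrix of the same density. In contrast, the bound of [2] has a coefficient of $\log p$ that tends to zero as $\sigma\to0$.

**Entropy of weighted sums.** Our constants do not depend on the weights or on $\sigma$. Letting $\sigma\to0$ in Lemma 2 below shows that, for all real weights, $H(\sum_ib_iX_i)$ is concave in the bias on an initial interval of length $\Omega((k\log^2k)^{-1/3})$.

## 4 Proofs

We first reduce the problem to bounding the least concave majorant of $F_T$. We then state four entropy inequalities and deduce the theorems. The inequalities are proved in the appendices.

### 4.1 Preliminary Definitions

For $\mathbf r\in[0,1]^k$, let $X_i\sim\text{Bernoulli}(r_i)$ be independent, and let $Y=\sum_ib_iX_i+Z$ have density $f$. Set
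$$\Phi(\mathbf r):=h(Y)-h(Z)=I(X;Y),\qquad F(r):=\Phi(r,\dots,r).$$
Every statement about $\Phi$ or $F$ also applies to a subset $T$, with $|T|$ in place of $k$.

All densities below are finite mixtures of translates of one Gaussian density, which justifies differentiation under the integral at interior parameter values. The two laws $P_{Y|X_i=a}$ are translates of each other and have equal entropy. Therefore
$$\partial_i\Phi=D(P_{Y|X_i=1}\|P_Y)-D(P_{Y|X_i=0}\|P_Y).\tag{5}$$

Let $\bar F$ be the least concave majorant of $F$ on $[0,1]$. The reflection $Y\mapsto\sum_ib_i-Y$ gives $F(r)=F(1-r)$, so $\bar F$ is non-decreasing on $[0,\frac12]$.

Finally, let $\varphi(x):=x\log x-x+1$ and $\Delta(u\|v):=v\varphi(u/v)$. For $u\in[0,1]$ and $v\in(0,1]$, we use the elementary bounds
$$\tfrac12(u-v)^2\le\Delta(u\|v)\le\frac{(u-v)^2}{v},\tag{6}$$
$$\Delta(u\|v)\le\min\Big\{\frac{(u-v)^2}{2v},\ (u-v)\log\frac uv\Big\}\quad\text{if }u>v.\tag{7}$$

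### 4.2 A Non-asymptotic Bound

The following is the standard genie argument (cf. [4, 5]), adapted to our model.

**Lemma 1.** *Let $\mathbf X$ have density at most $\rho$ and row densities $r_1,\dots,r_n$. For every $T$ of size $\ell\ge1$,*
$$\Big(1-P_{\rm e}-\frac{k^2}p\Big)\ell\log p-\ell\log k-\log2\ \le\ \sum_{t=1}^nF_T(r_t)\ \le\ n\bar F_T(\rho).\tag{8}$$

*Proof.* Draw $L_1,\dots,L_k$ independently and uniformly, and let $\mathbf Y=\sum_ib_i\mathbf X_{L_i}+\mathbf Z$. Conditioning on distinct locations recovers the original model, so the decoder now errs with probability at most $P':=P_{\rm e}+k^2/p$. When it succeeds, $L_T$ lies in $\hat S^\ell$. Fano's inequality gives
$$H(L_T|\mathbf Y,L_{T^c})\le\log2+\ell\log k+P'\ell\log p.$$
On the other hand, the entries $X_{tL_1},\dots,X_{tL_k}$ of row $t$ are i.i.d. Bernoulli$(r_t)$. By subadditivity of entropy, $I(L_T;\mathbf Y|L_{T^c})\le\sum_tF_T(r_t)$. This proves the first inequality. The second follows from Jensen's inequality and the monotonicity of $\bar F_T$. □

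### 4.3 Entropy Inequalities

**Lemma 2** (Concavity at small bias). *Let $\theta(r):=\min\{5r^2,\,100r^3\log^2(1/r)\}$. If $0<r\le\frac1{10}$ and $(k-1)\theta(r)<1$, then $F''(r)<0$.*

**Lemma 3** (Tangent bound at a distance). *For every $k$, if $0<10\rho\le r\le1$, then $F(r)<F(\rho)+(r-\rho)F'(\rho)$.*

**Lemma 4** (Approximate concavity). *For every $k$ and $0\le u<r<1$,*
$$F(r)\ge\frac{1-r}{1-u}F(u)+(r-u)\max\{F'(r),0\}.$$

**Lemma 5** (Shepp–Olkin in Gaussian noise). *If $|b_1|=\dots=|b_k|$, then $\Phi$ is concave on $[0,1]^k$.*

*Proofs.* See Appendices A–D, respectively. □

### 4.4 Proof of Theorem 1

Let $T$ attain the maximum in (2). The function $\theta$ is increasing on $(0,\frac1{10}]$, and $\theta(10\rho)\le1/k_{\max}(\rho)$. By Lemma 2, $F_T$ is strictly concave on $[0,10\rho]$. Lemma 3 covers $[10\rho,1]$, so
$$\gamma(r):=F_T(\rho)+(r-\rho)F_T'(\rho)-F_T(r)>0\quad\text{for all }r\in[0,1]\setminus\{\rho\}.$$
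Hence $\bar F_T(\rho)=F_T(\rho)$, and (i) follows from Lemma 1.

Taking $r=1-\rho$ shows that $F_T'(\rho)>0$. Under the assumptions of (ii), Lemma 1 therefore gives
$$\frac1n\sum_t\gamma(r_t)\le F_T(\rho)-\frac1n\sum_tF_T(r_t)\le o(1).$$
Since $\gamma$ is continuous and vanishes only at $\rho$, part (ii) follows. □

### 4.5 Proof of Theorem 2

By Lemma 1, it suffices to show that $\bar F(\rho)-F(\rho)\le\frac{9\rho}{8(1-\rho)}F(\rho)$.

Suppose that $\bar F(\rho)>F(\rho)$. Then a line through $(\rho,\bar F(\rho))$ lies above $F$ and touches it at two points $u<\rho<v$. For $r>u$, let $s(r):=(F(r)-F(u))/(r-u)$. Lemma 4 gives
$$s'(r)=\frac{(r-u)F'(r)-F(r)+F(u)}{(r-u)^2}\le\frac{F(u)}{(1-u)(r-u)}.$$
Integrating from $\rho$ to $v$, we obtain
$$\bar F(\rho)-F(\rho)=(\rho-u)\big(s(v)-s(\rho)\big)\le\frac{F(u)}{1-u}(\rho-u)\log\frac{v-u}{\rho-u}.$$

Since $F(0)=0$, we must have $u>0$. The line is therefore tangent to $F$ at $u$, and Lemma 3 forces $v<10u$. Using $\log x\le\log8-1+x/8$,
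$$(\rho-u)\log\frac{9u}{\rho-u}\le(\log8-1)(\rho-u)+\tfrac98u\le\tfrac98\rho.$$
Finally, $F(u)/(1-u)\le F(\rho)/(1-\rho)$ by Lemma 4. □

### 4.6 Proof of Theorem 3

Lemma 5 gives $\bar F_T=F_T$, so the first claim follows from Lemma 1. For the second, we combine joint concavity with the wringing idea of [11], in the random conditioning form of [12].

Let $T$ attain the maximum in (2), let $\ell=|T|$, and draw the locations independently. Given $\mathbf Y'=\sum_{i\in T}b_i\mathbf X_{L_i}+\mathbf Z$, we can simulate the other locations, run the decoder, and pick a uniform element of $\hat S^\ell$. This finds $L_T$ with probability at least $(1-P_{\rm e}-k^2/p)k^{-\ell}$. It thus suffices to show that every estimator of $L_T$ from $\mathbf Y'$ has vanishing success probability.

Fix an integer $M$. For a uniform column index $L$ and any rows $t,t_1,\dots,t_M$, the chain rule gives
$$\sum_{m=1}^MI(X_{tL};X_{t_mL}\,|\,X_{t_1L},\dots,X_{t_{m-1}L})\le\log2.$$
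Averaging over the rows, we find a set $R$ of fewer than $M$ rows such that
$$\frac1{n^2}\sum_{t,t'}I(X_{tL};X_{t'L}\,|\,X_{RL})\le\frac{\log2}M.\tag{9}$$

Let $U=(X_{RL_i})_{i\in T}$, which takes at most $2^{M\ell}$ values. Given $U$, the locations remain independent. Let $Q_t^U$ be the density of $Y'_t$ given $U$, let $\phi$ be the noise density, and set
$$\imath:=\sum_{t=1}^n\log\frac{\phi(Z_t)}{Q^U_t(Y'_t)}.$$
Given $U$, the mean of term $t$ is the function $\Phi$ for the subset $T$, evaluated at $(\mathbb E[X_{tL_i}|U])_{i\in T}$. These vectors average over $t$ to $(\rho,\dots,\rho)$, because every column has weight $\rho n$. Lemma 5 therefore gives
$$\mathbb E[\imath|U]\le nF_T(\rho)\le(1-\eta)\ell\log p.$$

Term $t$ is bounded in absolute value by $C(1+|Z_t|)$, where $C$ depends only on $b$ and $\sigma$. After averaging out the noise, the covariance of two distinct terms is a covariance of bounded functions of the two rows. Pinsker's inequality and (9) then yield $\mathbb E\,\mathrm{Var}[\imath|U]=O(n+n^2/\sqrt M)$. With $\Gamma:=(1-\frac\eta2)\ell\log p$, Chebyshev's inequality gives $\mathbb P[\imath>\Gamma]\le O(M^{-1/2})+o(1)$.

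On the event $\imath\le\Gamma$, the likelihood of $\mathbf Y'$ is at most $e^\Gamma\prod_tQ_t^U(Y_t')$. Summing over the disjoint decision regions,
$$\mathbb P[\text{success},\ \imath\le\Gamma]\le2^{M\ell}p^{-\ell}e^\Gamma\to0.$$
Letting $p\to\infty$ and then $M\to\infty$ completes the proof. □

## 5 Conclusion

The threshold found in [1] for one random ensemble is the threshold for all binary matrices of the same density, both under (3) and for entries of equal magnitude. For unequal magnitudes outside (3), we have proved optimality only up to the factor in Theorem 2. Our strong converse also requires equal magnitudes, since it uses joint concavity. We have not tried to optimize the constants in (3).

## A Proof of Lemma 2

All derivatives are taken at $(r,\dots,r)$. Put $q=1-r$, $\omega=r/q\le\frac19$, and $\pi_i=\mathbb P[X_i=1|Y]$. Since $f$ is affine in each bias,
$$-\partial_i^2\Phi=\int\frac{(\partial_if)^2}f=\frac{\mathbb E(\pi_i-r)^2}{r^2q^2}=:J_i>0.$$
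We will prove that
$$\partial_i\partial_j\Phi\le\tfrac12\theta(r)(J_i+J_j)\qquad(i\ne j).\tag{10}$$
Summing then gives $F''(r)\le-(1-(k-1)\theta(r))\sum_iJ_i<0$.

**Step 1: An identity for the mixed derivative.** Let $f_{ac}$, $f_{a\cdot}$ and $f_{\cdot c}$ be the densities of $Y$ given $(X_i,X_j)=(a,c)$, given $X_i=a$, and given $X_j=c$, respectively. Then
$$-\partial_i\partial_j\Phi=\sum_{a,c}(-1)^{a+c}\int\Big(f_{ac}\log f+\frac{f_{a\cdot}f_{\cdot c}}f\Big)=\sum_{a,c}(-1)^{a+c}\int\Delta\Big(f_{ac}\,\Big\|\,\frac{f_{a\cdot}f_{\cdot c}}f\Big).\tag{11}$$
The first equality is direct differentiation. For the second, translation invariance shows that each of
$$\int f_{ac}\log f_{ac},\quad\int f_{ac}\log f_{a\cdot},\quad\int f_{ac}\log f_{\cdot c},\quad\int f_{ac}$$
is independent of at least one of $a$ and $c$. These terms therefore cancel in the alternating sum.

Kernels built from relative entropy need not be positive semidefinite (cf. [13]), so we bound (11) pair by pair. Let $P_{ac}$ be the posterior law of $(X_i,X_j)$, and let $\hat P_{ac}$ be the product of its marginals. Dropping the non-negative $(0,0)$ term gives $\partial_i\partial_j\Phi\le\mathbb E[G_{ij}+G_{ji}]$, where
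$$G_{ij}:=\frac{\Delta(P_{10}\|\hat P_{10})}{rq}-\frac{\Delta(P_{11}\|\hat P_{11})}{2r^2}.$$

**Step 2: Pointwise bounds.** Let $x=\mathbb P[X_j=0|Y,X_i=1]$, $\hat x=1-\pi_j$, and $z=\hat x/(4\omega)$. Note that $\hat x\ge\pi_ix$. By homogeneity of $\Delta$ and (6),
$$q^2G_{ij}\le\frac{\pi_i}{\omega^2}\Big[\omega\Delta(x\|\hat x)-\tfrac14(x-\hat x)^2\Big].$$
Suppose that $G_{ij}>0$. There are two cases.

- **(a)** If $x\le\hat x$, then by (6) the bracket is at most $(x-\hat x)^2(\omega/\hat x-\frac14)$. Hence $z<1$ and $q^2G_{ij}\le4\pi_iz(1-z)$.
- **(b)** If $x>\hat x$, the first bound in (7) forces $z<\frac12$. By the second, the bracket is at most $\omega(x-\hat x)\log\frac1{\pi_i}-\frac14(x-\hat x)^2$. Maximizing over $x-\hat x$ gives $q^2G_{ij}\le\pi_i\log^2\pi_i\le4/e^2$.

**Step 3: The quadratic bound.** We have $\pi_j-r=q-4\omega z\ge\frac9{10}-\frac49z$. We claim that $q^2G_{ij}\le\frac52(\pi_j-r)^2$.

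In case (a), this follows from $4z(1-z)\le\frac52(\frac9{10}-\frac49z)^2$, since the difference of the two sides has discriminant $36-36.4<0$. In case (b), it follows from $\pi_j-r>\frac23$. Taking expectations,
$$\partial_i\partial_j\Phi\le\tfrac52r^2(J_i+J_j).\tag{12}$$

**Step 4: The cubic bound.** Let $\lambda=\log(1/r)>2$. We claim that
$$q^2G_{ij}\le\lambda^2\big(\pi_i\mathbb 1\{x\le\tfrac12\}+4\omega\mathbb 1\{z<1\}\big).\tag{13}$$
We may assume that $G_{ij}>0$. Then $z<1$ and $q^2G_{ij}\le\pi_i\max\{1,\log^2\pi_i\}$.

If $\pi_i<r$, this is at most $r\lambda^2$, because $u\log^2u$ increases on $(0,e^{-2})$. If $\pi_i\ge r$, it is at most $\pi_i\lambda^2$, which suffices when $x\le\frac12$. When $x>\frac12$, we are in case (b), since $\hat x<\frac49$, and so $\pi_i\le\hat x/x<4\omega$. This proves (13).

If $z<1$, then $\pi_j-r>\frac{41}{90}$. Markov's inequality gives $\mathbb P[z<1]\le5r^2q^2J_j$.

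For the other term, we use translation invariance again. Let $x_a(y)=\mathbb P[X_j=0|Y=y,X_i=a]$, so that $x=x_1(Y)$ and $x_1(y)=x_0(y-b_i)$. Then
$$\mathbb E\big[\pi_i\mathbb 1\{x\le\tfrac12\}\big]=r\,\mathbb P\big[x_0(Y)\le\tfrac12\,\big|\,X_i=0\big]\le\omega\,\mathbb P\big[x_0(Y)\le\tfrac12\big].$$
On the last event, $\pi_j\ge(1-\pi_i)/2$, and hence $(\pi_i-r)+2(\pi_j-r)\ge\frac7{10}$. By Cauchy–Schwarz, $(\pi_i-r)^2+(\pi_j-r)^2\ge\frac1{11}$. The event therefore has probability at most $11r^2q^2(J_i+J_j)$.

Substituting into (13) and adding the corresponding bound for $G_{ji}$,
$$\partial_i\partial_j\Phi\le42\,\omega r^2\lambda^2(J_i+J_j)\le50r^3\lambda^2(J_i+J_j).$$
Together with (12), this proves (10). □

## B Proof of Lemma 3

The idea is to replace each Bernoulli$(r)$ variable by an independent sum $B_\rho+B_t$. Let $\delta=r-\rho\ge9\rho$, and choose
$$t=r\ \text{ if }\delta^2\ge2\rho\ \text{ (Case 1)},\qquad t=\frac{\delta}{1-3\rho}\ \text{ otherwise (Case 2)}.$$
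In Case 2 we have $\delta<\frac29$, $\rho<\frac2{81}$ and $t<0.24$. In both cases, $\delta\le t\le1$.

Let $W$ be the sum of $Z$ and any independent finitely-valued variable. For $b\ne0$, set $e(u):=h(W+bB_u)-h(W)$. We prove the two one-coordinate inequalities
$$h(W+bB_r)\le h(W+bB_\rho+bB_t),\tag{14}$$
$$e(t)<\delta\,e'(\rho).\tag{15}$$

**Deduction of the lemma.** Let $Y$ be the output at bias $\rho$, let $W_i=Y-b_iX_i$, and let $V_1,\dots,V_k$ be independent copies of $B_t$. By data processing, the entropy gained by adding $b_iV_i$ can only decrease in the presence of further independent summands (cf. [14]). We apply (14) to each coordinate in turn, then this fact, and then (15):
$$F(r)-F(\rho)\le h\Big(Y+\sum_ib_iV_i\Big)-h(Y)\le\sum_i\big[h(W_i+b_iV_i)-h(W_i)\big]<\delta F'(\rho).$$

In the rest of the proof, $g_0$ and $g_1$ are the densities of $W$ and $W+b$, and $g_u=(1-u)g_0+ug_1$.

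**Proof of (14).** Case 1 is immediate, since adding an independent variable cannot decrease entropy.

In Case 2, let $\epsilon=\rho t<0.006$. By the choice of $t$, the variable $N=B_\rho+B_t$ takes the values $0,1,2$ with probabilities $1-r-2\epsilon$, $r+\epsilon$, $\epsilon$. Conditioning on $\mathbb 1\{N=2\}$ gives
$$I(N;W+bN)\ge(1-\epsilon)\,e\Big(\frac{r+\epsilon}{1-\epsilon}\Big).$$
It suffices to show that $s\mapsto(1-s)e(v)$, where $v=\frac{r+s}{1-s}$, is non-decreasing on $[0,\epsilon]$. On this interval, $v<0.26$.

Write $D_a=D(g_a\|g_v)$. Then $e(v)=vD_1+(1-v)D_0$ and $e'(v)=D_1-D_0$. The derivative in $s$ is
$$-e(v)+(1+v)e'(v)=D_1-2D_0.$$
Set $\xi=(g_1-g_0)/g_v\le1/v$. Then
$$D_1=\int g_v\,\varphi(1+(1-v)\xi),\qquad D_0=\int g_v\,\varphi(1-v\xi).$$
The function $\varphi(1+x)/x^2=\int_0^1\frac{1-w}{1+wx}\,dw$ is decreasing in $x$. The ratio of the first integrand to the second is therefore decreasing in $\xi$. It is at least its value at $\xi=1/v$, which is $\varphi(1/v)>\varphi(3.8)>2$. Hence $D_1\ge2D_0$, proving (14).

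**Proof of (15).** We have $e(u)=\int e_y(u)\,dy$, where, with all densities evaluated at $y$,
$$e_y(u)=(1-u)g_0\log g_0+ug_1\log g_1-g_u\log g_u.$$
This function vanishes at $u=0$ and $u=1$, and has second derivative $-(g_1-g_0)^2/g_u$. Consequently,
$$\delta e_y'(\rho)-e_y(t)=(g_1-g_0)^2\int_0^1\frac{\kappa(u)}{g_u}\,du,\tag{16}$$
where
$$\kappa(u)=\delta\big(\mathbb 1\{u>\rho\}-u\big)-\min\{t,u\}+tu.$$
Put $u_1=\delta/(1+\delta-t)\in[\delta,t]$. Then $\kappa\ge0$ on $(\rho,u_1)$, and $\kappa\le0$ elsewhere.

The function $\chi(u)=u(1-u)/g_u=(g_0/u+g_1/(1-u))^{-1}$ is concave. Write its secant through $\rho$ and $u_1$ as $\alpha(1-u)+\alpha'u$. The secant lies below $\chi$ on $(\rho,u_1)$ and above $\chi$ elsewhere. In particular, $\alpha$ and $\alpha'$ are non-negative and not both zero. Multiplying by $\kappa(u)/(u(1-u))$ and integrating,
$$\int_0^1\frac{\kappa(u)}{g_u}\,du\ge\alpha\int_0^1\frac{\kappa(u)}u\,du+\alpha'\int_0^1\frac{\kappa(u)}{1-u}\,du.$$

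Since $g_0$ and $g_1$ are different densities, it suffices to show that the last two integrals are positive. By (16) with $(g_0,g_1)=(0,1)$ and $(1,0)$, this amounts to
$$t\log\tfrac1t<\delta\big(\log\tfrac1\rho-1\big),\tag{17}$$
$$(1-t)\log\tfrac1{1-t}<\delta\big(1+\log(1-\rho)\big).\tag{18}$$

*Case 1.* With $R=r/\rho$, inequality (17) reads $\varphi(R)>\log\frac1\rho$. Since $R\ge10$ and $R^2>2/\rho$, we have $\varphi(R)>R>2\log R>\log\frac1\rho$.

Inequality (18) reads $\Delta(1-r\|1-\rho)>(1-\rho)\log\frac1{1-\rho}$. By (6), the left side is at least $\delta^2/2\ge\rho$, and the right side is less than $\rho$.

*Case 2.* Here $t=\delta+3\rho t\ge9\rho$, so
$$t\log\tfrac1t\le\delta\log\tfrac1{9\rho}+\tfrac{3\rho}e\le\delta\big(\log\tfrac1\rho-\log9+\tfrac1{3e}\big),$$
which gives (17). For (18),
$$(1-t)\log\tfrac1{1-t}<t-\tfrac{t^2}2\le t-4\rho t=\delta-\rho t\le\delta\Big(1-\frac\rho{1-\rho}\Big)\le\delta\big(1+\log(1-\rho)\big).\qquad\square$$

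## C Proof of Lemma 4

Let $\tau=(r-u)/(1-u)\ge r-u$. Write $X_i=\max\{V_i,X_i'\}$ with independent $V_i\sim\text{Bernoulli}(\tau)$ and $X_i'\sim\text{Bernoulli}(u)$. Then $X_i\sim\text{Bernoulli}(r)$, and
$$F(r)=I(V;Y)+I(X;Y|V).$$

By independence of the $V_i$ and (5), the first term satisfies
$$I(V;Y)\ge\sum_iI(V_i;Y)\ge\tau\sum_iD(P_{Y|X_i=1}\|P_Y)\ge(r-u)\max\{F'(r),0\}.$$

The second term equals $\mathbb E F_A(u)$, where $A=\{i:V_i=0\}$ and $F_\emptyset=0$. Let $Y'=\sum_ib_iX_i'+Z$. Conditioning on additional independent inputs cannot reduce the information that $Y'$ carries about $X'_i$. Hence
$$F_A(u)=I(X'_A;Y'|X'_{A^c})\ge\sum_{i\in A}I(X_i';Y'|X_1',\dots,X_{i-1}').$$
Averaging over $A$ gives $\mathbb EF_A(u)\ge(1-\tau)F(u)=\frac{1-r}{1-u}F(u)$. □

## D Proof of Lemma 5

We use [9, Thm. 1.2]: the entropy of a finite sum of independent Bernoulli variables is jointly concave in their parameters. We also use the known fact that a discrete Gaussian is a difference of two infinite Bernoulli sums [15], whose derivation we recall.

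By scaling, assume that $b_i=\pm1$. Write $Z=N+U$ with $N=\lfloor Z\rfloor$. The variable $U$ is the fractional part of $Y$ and is independent of $X$, so
$$\Phi(\mathbf r)=H\Big(N+\sum_ib_iX_i\,\Big|\,U\Big)-H(N|U).$$

Given $U=u$, the probability that $N=m$ is proportional to $\tau^{m^2}w^m$, where $\tau=e^{-1/(2\sigma^2)}$ and $w=e^{-u/\sigma^2}$. The Jacobi triple product gives
$$\mathbb E[z^N|U=u]=\prod_{j\ge1}\frac{1+\tau^{2j-1}wz}{1+\tau^{2j-1}w}\cdot\frac{1+\tau^{2j-1}(wz)^{-1}}{1+\tau^{2j-1}w^{-1}}.$$
Thus $N$ is conditionally distributed as $\sum_j(\zeta_j-\zeta_j')$, for independent Bernoulli variables $\zeta_j,\zeta'_j$ with summable parameters.

Truncate this sum at $j\le M$ and add $\sum_ib_iX_i$. Since $-B_v$ has the law of $B_{1-v}-1$, the result is a shift of a finite Bernoulli sum whose parameters are affine in $\mathbf r$. By [9], its entropy is concave in $\mathbf r$.

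As $M\to\infty$, the mass functions converge pointwise and the second moments stay bounded. The mass at $m$ is therefore $O(m^{-2})$ uniformly in $M$, and the entropies converge by dominated convergence. Concavity passes to the limit, and then to the average over $u$. □
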